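# Cooperative Wi-Fi Deployment with Recall: A Nash-in-Nash Guarantee for One-to-Many Bargaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) negotiates Wi-Fi deployment with $N$ venue owners (VOs), one at a time, and each meeting is settled by Nash bargaining. Yu, Cheung and Huang asked which sequence is best when each VO is met once. We allow *recall*: the MNO may return to a VO after a failed meeting, and the talks end with a round in which every unsigned VO is met once. Our benchmark is the MNO's best Nash-in-Nash payoff over all deployments. For every submodular welfare function, we prove that recall secures this benchmark to any fixed relative accuracy. It suffices that the MNO choose $O(N)$ meetings by an optimal Markov rule or, with high probability, that it publish a random sequence of $O(N^3)$ meetings.

When offloading benefits are smooth and venues are small, no sequence without recall exceeds the benchmark by more than a vanishing error. Under equal bargaining power, the best such sequence can fall short by a factor approaching two. If the venues also share a daily traffic pattern, the benchmark is asymptotically the optimal payoff over all agendas with recall. In these markets it is also the asymptotic payoff of any fixed order repeated often enough, and of every stationary equilibrium of the infinite-horizon game with patient players. Without a common pattern, the upper bound for agendas with recall fails already with two time periods.

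## 1 Introduction

### 1.1 Motivation

An operator that wants to offload cellular traffic to Wi-Fi must reach agreements with the owners of cafes, malls and stations. Hotspots are costly, and each one lowers the value of the others. The terms reached with one owner therefore depend on what the operator expects to obtain from the rest.

Yu, Cheung and Huang [1] modeled this situation as a sequence of Nash bargains between a *mobile network operator* (MNO) and several *venue owners* (VOs). They showed that the deployment cost makes the order of the meetings matter. They gave rules for placing the VOs whose hotspots always raise welfare and those whose hotspots never do. For the remaining VOs, their algorithm tries every order, and the optimal payoff has no known formula.

In that model a failed meeting is final. An actual operator can call a venue owner again, and it is not obvious that this helps. A second meeting improves the MNO's fallback position, but it also improves the VO's, since the VO can refuse today and still sign tomorrow. This paper studies the sequencing problem when the MNO can return.

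### 1.2 Our Work

We keep the market and the bargaining solution of [1], and let any number of preliminary meetings precede the single round studied there. We call the resulting protocol an *agenda*. We compare agendas with one number, $G^*$. It is the payoff that the MNO would obtain by choosing a deployment and leaving each VO its bargaining share of its marginal contribution to that deployment.

In the first part of the paper, we ask: *How much can the MNO secure through recall?* We show that whenever the MNO is below the benchmark, some VO expects so little that signing it preserves the benchmark. A meeting with that VO makes a fixed amount of progress.

In the second part, we ask: *Can a carefully designed agenda do better?* An agenda may react to the whole history and hold a different threat against each VO. For small venues with a common daily pattern and smooth benefits, we find one history along which all these threats can be bounded at once.

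In the third part, we remove the deadline and study a noncooperative game with discounting.

The main contributions are as follows.

- *A guarantee for every submodular market.* A published random sequence (with high probability) and a freely chosen Markov sequence both give the MNO at least $G^*$, up to an explicit small error (Theorems 1 and 3). With smooth benefits and small venues, this asymptotically matches or exceeds the optimum without recall (Proposition 1).
- *The optimal payoff under a common traffic pattern.* With smooth benefits, small venues and a common pattern, no agenda exceeds $G^*$ by more than a vanishing error (Theorem 4). Any fixed order, repeated often enough, is then asymptotically optimal (Theorem 2). The common pattern cannot be dropped from the upper bound (Theorem 5).
- *Payoffs without a deadline.* In the same markets, all stationary equilibria with patient players give the MNO approximately $G^*$ (Theorem 6). For venues with equal traffic and arbitrary costs, we find the limit payoff exactly (Theorem 7).

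### 1.3 Literature Review

#### 1.3.1 One-to-Many Bargaining without Recall

Gao *et al.* [2] and Moresi *et al.* [3] studied sequential Nash bargaining without a cooperation cost, where the order does not affect the buyer's payoff. Yu *et al.* [1] introduced the cost and the sequencing problem that we start from. Marx and Shaffer [4] and Münster and Reisinger [5] studied how bargaining power determines the preferred order. In these models each partner is met once.

#### 1.3.2 Nash-in-Nash Bargaining

In the solution of Horn and Wolinsky [6], each pair splits its marginal surplus while taking the other agreements as given. Collard-Wexler *et al.* [7] gave it a noncooperative foundation in which all the pairs under consideration agree. Westermark [8] obtained similar wages for a firm with decreasing returns and binding contracts. Ho and Lee [9] let a buyer announce a network and then bargain with the threat of replacing its members. Stole and Zwiebel [10] showed, under nonbinding contracts, that a firm may overhire in order to lower marginal contributions. The same motive appears in $G^*$. In our model no network is announced, contracts are binding, and some agreements are unprofitable.

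#### 1.3.3 Bargaining with a Free Choice of Partner

The closest work on recall is that of Abreu and Manea [11]. Their central player has a fixed number of identical units and chooses a partner in each period. They proved that its payoff has a unique patient limit across Markov equilibria. Section 6 uses their protocol and extends their formula from a quota to concave benefits and, approximately, to partners of different sizes. We borrow their idea of bounding each partner's payoff and dealing with weak partners first. They also showed that a commitment to exclude partners can be valuable. Our closing round rules out such commitments.

Section 2 presents the model, and Section 3 treats bargaining without recall. Sections 4 and 5 study recall with exogenous and endogenous sequences. Section 6 removes the deadline, and Section 7 concludes. The proofs are in the appendices.

## 2 System Model

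### 2.1 Basic Settings

Let $\mathcal N=\{1,\dots,N\}$ be the set of VOs. A hotspot at venue $n$ offloads traffic $X_n^t\ge0$ in time period $t=1,\dots,T$. Its other benefits minus its cost equal $Q_n\in\mathbb R$. As in [1], all parameters are common knowledge, and the welfare of a deployment $S\subseteq\mathcal N$ is
$$\Psi(S)=\sum_{t=1}^T f_t\big(X^t(S)\big)+Q(S).$$
Here $X^t(S)$ and $Q(S)$ are sums over $S$, and each $f_t$ is nondecreasing and concave with $f_t(0)=0$.

We write $S+n$ and $S-n$ for adding and removing a VO, $y^+=\max\{y,0\}$, and $\Psi^*=\max_S\Psi(S)$. The marginal contribution of $n\notin S$ is
$$m_n(S)=\Psi(S+n)-\Psi(S).$$
It is nonincreasing in $S$, so $\Psi$ is *submodular*. Results stated for submodular $\Psi$ use only this property and $\Psi(\emptyset)=0$. A set $S$ is *saturated* if $m_n(S)\le0$ for all $n\notin S$.

**Definition 1.** A market is *smooth* if every $f_t$ has an $L$-Lipschitz derivative. Its *granularity* is then
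$$\kappa=L\eta Z,\qquad \eta=\max_{n,t}X_n^t,\qquad Z=\sum_{n,t}X_n^t.$$
A market has a *single pattern* if $T=1$ and all $X_n>0$. In this case we omit the index $t$.

If the functions $f_t$ are fixed and each venue carries traffic $O(1/N)$, then $\kappa=O(1/N)$. Venues with a common daily pattern, $X_n^t=w_tX_n$, form a single-pattern market with $f(z)=\sum_t f_t(w_tz)$.

### 2.2 Agendas and Payoffs

An *agenda* is a finite binary tree. Each node $\nu$ has a set $A_\nu$ of signed VOs, which is empty at the root unless stated otherwise. An internal node is a meeting with an unsigned VO. Its children are $\nu^1$, where that VO has signed, and $\nu^0$, where the meeting has failed.

Each path consists of a *preliminary phase* followed by a *closing round*. The preliminary phase may depend arbitrarily on earlier agreements and failures. In the closing round, every VO that is still unsigned is met once, in an order fixed when the round starts. We call its meetings and the leaves *closing nodes*.

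Contracts are binding, utility is transferable, and meetings are costless. A VO that never signs gets zero. Let $v_n(\nu)$ be the payoff of an unsigned VO $n$ when play starts at $\nu$. Let $J(\nu)$ be the final welfare minus these payoffs. The MNO's payoff $U$ is the value of $J$ at the root.

At a leaf, $J(\nu)=\Psi(A_\nu)$ and $v_n(\nu)=0$. At a meeting with VO $n$, the joint gain from agreement is
$$g(\nu)=J(\nu^1)-J(\nu^0)-v_n(\nu^0).$$
We apply the Nash bargaining solution [12] with weight $\alpha\in(0,1)$ for the MNO. The parties agree exactly when $g(\nu)\ge0$, and
$$J(\nu)=J(\nu^0)+\alpha g(\nu)^+,\qquad v_n(\nu)=v_n(\nu^0)+(1-\alpha)g(\nu)^+.\tag{1}$$
Every other unsigned VO receives its payoff at the selected child. The path of selected children is the *play* from $\nu$.

The protocol of [1] has $\alpha=1/2$ and no preliminary phase, so $v_n(\nu^0)$ is always zero there. With recall, this term couples the MNO's problem to the expectations of all the VOs.

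### 2.3 The Nash-in-Nash Benchmark

**Definition 2.** The MNO's *Nash-in-Nash payoff* from a deployment $S$ is
$$G(S)=\Psi(S)-(1-\alpha)\sum_{n\in S}m_n(S-n)^+.$$
The *benchmark* is $G^*=\max_S G(S)$.

The positive part reflects that no VO accepts a negative payoff. Submodularity gives
$$G(S+n)\ge G(S)+\alpha m_n(S)\qquad\text{if }m_n(S)\ge0,\tag{2}$$
so every maximizer of $G$ is saturated. Also $G^*\ge\alpha\Psi^*$, because the marginal contributions to a welfare-maximizing set are nonnegative and sum to at most $\Psi^*$.

## 3 One-to-Many Bargaining without Recall

We first compare the benchmark with the protocol of [1].

**Proposition 1.** *In a smooth market with any number of periods, every sequence without recall satisfies*
$$\alpha\Psi^*\le U\le G^*+\kappa/2.$$

Since no agenda gives more than $\Psi^*$, recall can multiply the MNO's payoff by at most $1/\alpha$. The benchmark can approach this factor.

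**Example 1.** Let $T=1$, $X_n=1/N$ and $Q_n=0$. For an integer $k\ge2$, let $f(z)=z-z^k/k$ on $[0,1]$, with $f$ constant afterwards. Every sequence without recall gives $U\le\alpha$, by Lemma 2(a) in Appendix A and $f(z)\le z$. However,
$$G^*\ge G(\mathcal N)\ge1-\frac1k-\frac{k}{2N},$$
which is close to $1$ when $1\ll k\ll N$.

## 4 Recall with Exogenous Sequence

In this section the MNO publishes a list of preliminary meetings and the order of the closing round. A slot is skipped if its VO has already signed.

### 4.1 Random Sequence

The benchmark can be reached with a list that is drawn without looking at the market.

**Theorem 1.** *Let $\Psi$ be submodular and $0<\varepsilon<1$. Draw $H$ preliminary meetings independently and uniformly from $\mathcal N$, where*
$$H\ge8N^2\big\lceil N+\alpha^{-1}\ln(N/\varepsilon)\big\rceil.$$
*For any fixed closing order, with probability at least $1-\varepsilon$ the published sequence gives*
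$$U\ge G^*-\varepsilon\Psi^*.$$

The idea is as follows. Fix a largest deployment $S$ that attains the benchmark, and consider the play that would follow if the current meeting failed. If this play leaves out a member of $S$, that VO has a disagreement payoff of zero. Otherwise the play signs all of $S$. Its last signer must then belong to $S$ and receive at most its Nash-in-Nash share. In both cases, some member of $S$ expects no more than the benchmark allows it.

### 4.2 Repeated Sequence

With a single pattern, randomization is unnecessary.

**Theorem 2.** *Consider a smooth single-pattern market and any order of the VOs. Let $U_R$ be the MNO's payoff when this order is repeated $R$ times, the last repetition being the closing round. Then $U_R$ is nondecreasing in $R$, and*
$$\lim_{R\to\infty}U_R\ge G^*-(1-\alpha)\kappa.$$

## 5 Recall with Endogenous Sequence

We now let the MNO select its meetings, first as the talks proceed and then by committing to an agenda.

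### 5.1 Free Choice of Meetings

Give the MNO $H$ preliminary meetings and fix a closing order. At each preliminary step, it meets an unsigned VO that maximizes its own payoff under (1). Ties are broken by any deterministic rule that depends only on the signed set and the number of meetings left. Backward induction then defines a *free-choice agenda*.

**Theorem 3.** *For submodular $\Psi$, every free-choice agenda satisfies*
$$U\ge G^*-\Psi^*\Pr[\mathrm{Bin}(H,\alpha)<N].$$
*In particular, for $0<\varepsilon<1$, we have $U\ge G^*-\varepsilon\Psi^*$ whenever $H\ge(2N+8\ln(1/\varepsilon))/\alpha$.*

Thus the MNO secures the payoff of its preferred network without committing to that network. The bound counts meetings and makes no claim about the cost of computing the choices.

**Example 2.** Let $\alpha=1/2$, $T=1$ and $f(z)=6\min\{z,3\}$. Four VOs have $X_n=1$ and $(Q_1,\dots,Q_4)=(0,0,0,-7)$. VO 4 lowers welfare in every deployment, so it is of type 3 in the classification of [1]. Without recall it has no effect, and every order gives the MNO $9$. However, $G(\mathcal N)=11$, because adding VO 4 brings the other marginal contributions down to zero. By Theorem 3, the MNO gets at least $11$ in the limit of many meetings.

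### 5.2 Optimal Agenda Problem

An MNO with commitment power can choose any agenda, including one that treats each refusal differently. Our main upper bound covers all of them.

**Theorem 4.** *In a smooth single-pattern market, every agenda satisfies*
$$U\le G^*+2\kappa.$$

The bound does not depend on the length of the agenda. Combining it with Theorems 1–3 gives the following.

**Corollary 1.** *In a smooth single-pattern market, the supremum of the MNO's payoff over all agendas lies in $[G^*,G^*+2\kappa]$. The agendas of Theorem 3, and those of Theorem 1 with probability at least $1-\varepsilon$, are within $2\kappa+\varepsilon\Psi^*$ of this supremum. Every repeated order is within $3\kappa$ of it in the limit.*

The value itself can be approximated by sorting.

**Proposition 2.** *In a smooth single-pattern market, sort the VOs by decreasing $Q_n/X_n$. Some prefix $P$ of this list satisfies $G(P)\ge G^*-3\kappa$.*

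The single pattern is essential in Theorem 4.

**Theorem 5.** *Let $\alpha=1/2$. For every multiple $r\ge10$ of $5$, there is a smooth market with $T=2$ and $\kappa\le25/r$ in which $G^*\le2.8$, while the supremum of $U$ over all agendas is at least $2.9-1/r$.*

In this market the MNO threatens daytime venues with excess daytime capacity, and nighttime venues with excess nighttime capacity. Both threats lower what it pays, but it carries out only one.

### 5.3 Special Case: Every Hotspot Raises Welfare

When no hotspot is ever harmful, the upper bound is exact and we can identify the VOs' payoffs.

**Proposition 3.** *Let $\Psi$ be submodular and nondecreasing. Then $G^*=G(\mathcal N)$, and every agenda gives each VO $n$ at least $(1-\alpha)m_n(\mathcal N-n)$. The excesses over these amounts sum to at most $G^*-U$. In particular, $U\le G^*$.*

Under free choice, all payoffs therefore converge to the Nash-in-Nash payoffs as $H\to\infty$, in line with [7] and [8]. A VO's position in the closing round ceases to matter.

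### 5.4 Engineering Insights

First, with small venues and smooth benefits, the right to return is worth asymptotically at least as much as an optimal order. With a common traffic pattern, it also makes the choice of order asymptotically irrelevant.

Second, an unprofitable venue can improve the MNO's terms elsewhere. Example 2 shows that it may be worth keeping such a venue in the talks.

## 6 Bargaining without a Deadline

We now check that the benchmark does not depend on the closing round. Following [11], there are infinitely many bargaining periods and a common discount factor $\delta<1$.

When the signed set is $A$, the MNO passes or selects a VO $n\notin A$. The MNO proposes a payment with probability $\alpha$, and the VO proposes otherwise. If the proposal is accepted, the pair divides the surplus $m_n(A)$ and the next period starts at $A+n$. If it is rejected, the next period starts at $A$.

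A *stationary equilibrium* is a subgame perfect equilibrium in which behavior, possibly mixed, depends only on $A$ and on the events of the current period. A *patient-limit payoff* is a limit of the MNO's initial payoffs along stationary equilibria with $\delta\to1$.

**Theorem 6.** *In a smooth single-pattern market, every patient-limit payoff is within $(1-\alpha)\kappa$ of $G^*$.*

For equal traffic we obtain an exact result without smoothness. Label the VOs so that $Q_1\ge\dots\ge Q_N$. Let $\ell(S)$ be the smallest index outside $S$, with $\ell(\mathcal N)=N+1$.

**Theorem 7.** *Suppose that all VOs have the same traffic vector, with $T$ arbitrary. Every patient-limit payoff equals*
$$\max_{S\text{ saturated}}\Big\{\Psi(S)-(1-\alpha)\sum_{n<\ell(S)}m_n(S-n)^+\Big\}.\tag{3}$$

Formula (3) differs from the benchmark by assigning zero to a VO when one with a smaller index is left out. To recover the formula of [11], take values $a_1\ge\dots\ge a_N>0$ and a quota $q<N$. Set $\alpha=1/2$, $T=1$, $X_n=1$, $f(z)=M\min\{z,q\}$ and $Q_n=a_n-M$, with $M$ large. Then (3) becomes
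$$\max_{\ell\le q+1}\Big\{\frac{a_1+\dots+a_{\ell-1}}2+a_{\ell+1}+\dots+a_{q+1}\Big\}.$$

## 7 Conclusion

We showed that recall lets the MNO secure its best Nash-in-Nash payoff, to any desired accuracy, in every submodular market. For small venues with smooth benefits and a common traffic pattern, this payoff is asymptotically optimal over all agendas that end with a closing round. Random sequences, repeated orders, free choice and patient stationary bargaining all lead to it.

With several traffic patterns, the optimal agenda can do strictly better, and we have not determined its value. We also have no convergence rate for Theorem 2. Outside Proposition 3, our results concern the MNO's payoff and do not identify the deployment or the individual VOs' payoffs.

## References

[1] H. Yu, M. H. Cheung, and J. Huang, "Cooperative Wi-Fi deployment: A one-to-many bargaining framework," arXiv:1608.01827, 2016.

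[2] L. Gao, G. Iosifidis, J. Huang, L. Tassiulas, and D. Li, "Bargaining-based mobile data offloading," *IEEE Journal on Selected Areas in Communications*, vol. 32, no. 6, 2014.

[3] S. Moresi, S. C. Salop, and Y. Sarafidis, "A model of ordered bargaining with applications," working paper, 2008.

[4] L. M. Marx and G. Shaffer, "Rent shifting and the order of negotiations," *International Journal of Industrial Organization*, vol. 25, 2007.

[5] J. Münster and M. Reisinger, "Sequencing bilateral negotiations with externalities," ECONtribute Discussion Paper 096, 2021.

[6] H. Horn and A. Wolinsky, "Bilateral monopolies and incentives for merger," *RAND Journal of Economics*, vol. 19, 1988.

[7] A. Collard-Wexler, G. Gowrisankaran, and R. S. Lee, "'Nash-in-Nash' bargaining: A microfoundation for applied work," *Journal of Political Economy*, vol. 127, 2019.

[8] A. Westermark, "Bargaining, binding contracts, and competitive wages," *Games and Economic Behavior*, vol. 43, 2003.

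[9] K. Ho and R. S. Lee, "Equilibrium provider networks: Bargaining and exclusion in health care markets," *American Economic Review*, vol. 109, 2019.

[10] L. A. Stole and J. Zwiebel, "Intra-firm bargaining under non-binding contracts," *Review of Economic Studies*, vol. 63, 1996.

[11] D. Abreu and M. Manea, "Bargaining and exclusion with multiple buyers," *Econometrica*, vol. 92, no. 2, pp. 429–465, 2024.

[12] J. F. Nash, "The bargaining problem," *Econometrica*, vol. 18, 1950.

## Appendix A: Preliminary Lemmas I

By (1), all VO payoffs are nonnegative and $J$ does not increase along a failure branch. Following failures to a leaf gives $J(\nu)\ge\Psi(A_\nu)$. At a meeting with $n$ where $g(\nu)\ge0$,
$$J(\nu)=J(\nu^1)-v_n(\nu).\tag{4}$$
An unsigned VO is *pending* at $\nu$ if its closing meeting has not taken place before $\nu$.

**Lemma 1.** *The following hold in every agenda.*

*(a) If $n$ is pending at $\nu$, then $J(\nu)\ge\Psi(A_\nu)+\alpha m_n(A_\nu)$.*

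*(b) If the play from $\nu$ ends at $S\ne A_\nu$ and $n$ signs last, then $0\le v_n(\nu)\le(1-\alpha)m_n(S-n)$.*

*(c) Let $n$ be pending at $\nu$. Starting from $\nu$, take the failure branch at every preliminary meeting with $n$ and the selected branch at meetings with other VOs, until the closing meeting $\omega'$ with $n$. Let $\Lambda_n$ be the sum of $g^+$ over these preliminary meetings with $n$. Then*
$$v_n(\nu)=(1-\alpha)\big(\Lambda_n+g(\omega')^+\big).$$

*Proof.* At a closing meeting $\omega$, the VO's disagreement payoff is zero. Hence
$$J(\omega)=(1-\alpha)J(\omega^0)+\alpha\max\{J(\omega^0),J(\omega^1)\},\tag{5}$$
which for $\alpha=1/2$ is the recursion in [1, Lemma 1].

For (a), follow failures from $\nu$ to the closing meeting $\omega$ with $n$. Then $J(\nu)\ge J(\omega)\ge(1-\alpha)\Psi(A_\nu)+\alpha\Psi(A_\nu+n)$.

For (b), let $\nu'$ be the meeting where $n$ signs. Nobody signs later, so (4) gives $v_n(\nu)=\Psi(S)-J(\nu')$. Now apply (a) at $\nu'$.

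For (c), $v_n$ is unchanged along the selected branch of another VO's meeting. At its own meetings, apply (1). ∎

For a closing node $\omega$, define a random final set $S_\omega$ by descending the tree. At a meeting with $g\ge0$, take the agreement branch with probability $\alpha$. In all other cases take the failure branch. Each VO outside $A_\omega$ belongs to $S_\omega$ with probability at most $\alpha$.

**Lemma 2.** *Let $\omega$ be a closing node.*

*(a) $J(\omega)=\mathbb E\,\Psi(S_\omega)$.*

*(b) If $\omega$ is a meeting with $n$, then $\mathbb E\,m_n(S_{\omega^0})\le g(\omega)\le\mathbb E\,m_n(S_{\omega^1}-n)$.*

*Proof.* Consider a selection problem in which the remaining VOs arrive in the closing order. Each is available independently with probability $\alpha$, and an available VO is irrevocably accepted or rejected. The objective is the expected final welfare. Equation (5) is the Bellman equation of this problem, and $S_\omega$ is the outcome of an optimal rule. This proves (a).

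The two children of $\omega$ have the same remaining order, so the rule of either child can be used at the other. Therefore $J(\omega^1)\ge\mathbb E\,\Psi(S_{\omega^0}+n)$ and $J(\omega^0)\ge\mathbb E\,\Psi(S_{\omega^1}-n)$. Together with (a), this gives (b). ∎

For each set $A$, fix a set $\bar A$ that maximizes $\Psi$ among the supersets of $A$. It is saturated, and $m_n(\bar A-n)\ge0$ for $n\in\bar A\setminus A$.

**Lemma 3.** *In a smooth market, a closing node $\omega$ with signed set $A$ satisfies*
$$J(\omega)\le\Psi(\bar A)-(1-\alpha)\sum_{n\in\bar A\setminus A}m_n(\bar A-n)+\frac{L\eta}2\sum_{n\notin A}\sum_tX_n^t.$$

*Proof.* Put $a_n=Q_n+\sum_tf_t'(X^t(\bar A))X_n^t$ and $b_n=\frac12L\eta\sum_tX_n^t$. By smoothness, $a_n\le m_n(\bar A)+b_n\le b_n$ for $n\notin\bar A$, and $a_n\ge m_n(\bar A-n)-b_n$ for $n\in\bar A$. For every $S\supseteq A$, concavity gives
$$\Psi(S)\le\Psi(\bar A)+\sum_{n\in S\setminus\bar A}a_n-\sum_{n\in\bar A\setminus S}a_n\le\Psi(\bar A)-\sum_{n\in\bar A\setminus S}m_n(\bar A-n)+\sum_{n\notin A}b_n.$$
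Take $S=S_\omega$ and use Lemma 2(a). Each member of $\bar A\setminus A$ is missing from $S_\omega$ with probability at least $1-\alpha$. ∎

## Appendix B: Proof of Proposition 1

The upper bound is Lemma 3 at the root. For the lower bound, use the selection problem in the proof of Lemma 2, and accept exactly the available members of a welfare-maximizing set $S$. By submodularity, each member's expected contribution is at least $\alpha$ times its marginal contribution to the set of all earlier members of $S$. These amounts sum to $\alpha\Psi^*$. ∎

## Appendix C: Preliminary Lemmas II

Extend the benchmark to a signed set $A$ by
$$G^*(A)=\max_{S\supseteq A}\Big\{\Psi(S)-(1-\alpha)\sum_{n\in S\setminus A}m_n(S-n)^+\Big\}.\tag{6}$$
At a node $\nu$ with signed set $A$, call a VO $n\notin A$ *cheap* if $G^*(A+n)-v_n(\nu)\ge G^*(A)$.

**Lemma 4.** *Let $\Psi$ be submodular. If $J(\nu)<G^*(A_\nu)$, then some VO is cheap at $\nu$.*

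*Proof.* Write $A=A_\nu$, and let $S$ be a maximizer in (6) of largest size. Inequality (2) also holds for the objective in (6), so $m_k(S)<0$ for every $k\notin S$. Since $J(\nu)\ge\Psi(A)$, we have $S\ne A$. For $n\in S\setminus A$, using $S$ in the definition of $G^*(A+n)$ gives
$$G^*(A+n)\ge G^*(A)+(1-\alpha)m_n(S-n)^+.$$
It therefore suffices to find $n\in S\setminus A$ with $v_n(\nu)\le(1-\alpha)m_n(S-n)^+$.

Let $\hat S$ be the final set of the play from $\nu$. Any $n\in S\setminus\hat S$ has $v_n(\nu)=0$ and qualifies. If there is no such VO, then $S\subseteq\hat S$. Let $n$ be the last signer. Lemma 1(b) gives $m_n(\hat S-n)\ge0$. If $n$ were outside $S$, submodularity would give $m_n(S)\ge0$, a contradiction. Thus $n\in S\setminus A$, and
$$v_n(\nu)\le(1-\alpha)m_n(\hat S-n)\le(1-\alpha)m_n(S-n).\qquad∎$$

In a smooth single-pattern market, write $\lambda(S)=f'(X(S))$ and call it the *price* at $S$. For $n\notin S$, smoothness gives
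$$\big|m_n(S)-\lambda X_n-Q_n\big|\le\tfrac12L\eta X_n\qquad\text{for }\lambda\in\{\lambda(S),\lambda(S+n)\}.\tag{7}$$
In any market, define for $n\notin A$
$$\rho_n(A)=(1-\alpha)\max\big\{m_n(B)^+:\ A\subseteq B\subseteq\mathcal N-n,\ B+n\text{ saturated}\big\}.$$
The set $B=\mathcal N-n$ is always eligible, and $\rho_n(A)$ is nonincreasing in $A$.

**Lemma 5.** *Consider a smooth single-pattern market. Suppose that a set function $W\ge\Psi$ satisfies $W(A+n)-W(A)\le\rho_n(A)$ for all $A$ and $n\notin A$. Then $W(\emptyset)\ge G^*-(1-\alpha)\kappa$.*

*Proof.* Let $S$ maximize $G$, and add its members in increasing order of $Q_n/X_n$. When $n$ is added to the current set $A$, let $B$ attain $\rho_n(A)$.

If $S\subseteq B+n$, then $m_n(B)\le m_n(S-n)$. Otherwise, some $k\in S$ lies outside $B+n$. This VO comes later than $n$, so $Q_n/X_n\le Q_k/X_k$. Applying (7) twice at the price $\lambda(B+n)$ gives
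$$\frac{m_n(B)}{X_n}\le\frac{m_k(B+n)}{X_k}+L\eta\le L\eta.$$
In both cases, $\rho_n(A)\le(1-\alpha)\big(m_n(S-n)^++L\eta X_n\big)$. Sum over $n\in S$ and use $W(S)\ge\Psi(S)$. ∎

## Appendix D: Proofs of Theorems 1 and 3

In both theorems the continuation depends only on the signed set $A$ and the number $h$ of preliminary slots left. Write $J_h(A)$ for its value, and put $e_h(A)=(G^*(A)-J_h(A))^+$.

By (1), $e_h(A)$ is nonincreasing in $h$. Clearly $e_h(\mathcal N)=0$. Submodularity gives $\Psi(S)\le\Psi(A)+\Psi(S\setminus A)$ for $S\supseteq A$, so $e_0(A)\le\Psi^*$.

If $e_{h-1}(A)>0$, Lemma 4 provides a cheap VO $n$ at $(A,h-1)$. Meeting it at $(A,h)$ gives the MNO at least
$$(1-\alpha)J_{h-1}(A)+\alpha\big(J_{h-1}(A+n)-v_n(A,h-1)\big).$$
Hence, if the MNO meets $n$ or makes a choice that is at least as good,
$$e_h(A)\le(1-\alpha)e_{h-1}(A)+\alpha e_{h-1}(A+n).\tag{8}$$

*Proof of Theorem 1.* Let $s=\lceil N+\alpha^{-1}\ln(N/\varepsilon)\rceil$. Reveal the sequence backwards from the closing round, and divide the first $8N^2s$ revealed slots into $N$ blocks of length $8Ns$.

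Call slot $h$ a *hit* for $A$ if $e_{h-1}(A)=0$ or its VO is cheap at $(A,h-1)$. Conditional on the slots already revealed, a hit has probability at least $1/N$. The number of hits in a block thus dominates a binomial variable with mean $8s$. By the Chernoff bound, it is below $s$ with probability at most $e^{-s}$.

Since $2^Ne^{-s}\le\varepsilon$, the following event has probability at least $1-\varepsilon$: for every $b=1,\dots,N$, each set of size $N-b$ has at least $s$ hits in block $b$.

On this event, we claim that every set $A$ of size $N-b$ has $e_h(A)\le b\varepsilon\Psi^*/N$ from the end of block $b$ onwards. The claim is trivial for $b=0$. Given the claim for $b-1$, inequality (8) shows that each hit in block $b$ multiplies
$$\big(e_h(A)-(b-1)\varepsilon\Psi^*/N\big)^+$$
by at most $1-\alpha$. As $(1-\alpha)^s\le\varepsilon/N$, the claim follows for $b$. Take $b=N$. ∎

*Proof of Theorem 3.* Under free choice, (8) holds whenever $e_{h-1}(A)>0$. Otherwise $e_h(A)=0$. Induction on $h$ gives, for every $A$,
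$$e_h(A)\le\Psi^*\Pr\big[\mathrm{Bin}(h,\alpha)<N-|A|\big].\tag{9}$$
Take $A=\emptyset$. If $\alpha H\ge2N+8\ln(1/\varepsilon)$, the Chernoff bound shows that this probability is at most $e^{-\alpha H/8}\le\varepsilon$. ∎

## Appendix E: Proof of Theorem 2

Here let $J_h(A)$ be the value with $h$ slots of the periodic sequence left, including the closing round. It is nondecreasing in $h$ and at most $\Psi^*$, so it has a limit $W(A)\ge\Psi(A)$. Put $d_n(A)=W(A+n)-W(A)$. By Lemma 5, it suffices to show that $d_n(A)\le\rho_n(A)$.

**Step 1: Agreements occur promptly.** Suppose that the first agreement in the play from $(A,h)$ is with $k$ in slot $h'\le h-N$. VO $k$ is also met in slot $h'+N$, where the gain is
$$J_{h'+N-1}(A+k)-J_{h'-1}(A+k)\ge0.$$
It would therefore have signed there, a contradiction.

Thus all agreements in the play occur within $N^2$ slots. By (4), a VO $k$ that signs when the signed set is $B$ receives $d_k(B)+o(1)$ as $h\to\infty$.

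**Step 2: Downward induction on $|A|$.** Fix $n\notin A$, and let $h\to\infty$ through the slots of $n$. The gain at $(A,h)$ satisfies $\alpha g^+=J_h(A)-J_{h-1}(A)\to0$. Hence
$$d_n(A)\le v_n(A,h-1)+o(1).$$
Pass to a subsequence on which the ordered list of signers in the play from $(A,h-1)$ is constant. There are four cases.

*Case 1: $n$ never signs.* Then $d_n(A)\le0$.

*Case 2: $n$ signs at a set $B\supsetneq A$.* Then $d_n(A)\le d_n(B)\le\rho_n(B)\le\rho_n(A)$.

*Case 3: $n$ is the only signer.* For large $h$, all other unsigned VOs are still pending after $n$ signs. Lemma 1(a) therefore shows that $A+n$ is saturated. Lemma 1(b) gives $d_n(A)\le(1-\alpha)m_n(A)\le\rho_n(A)$.

*Case 4: $n$ signs first and $k$ second.* VO $k$ is met between slots $h$ and $h-N$ and does not sign there. Its disagreement payoff at that meeting is $d_k(A+n)+o(1)$. Hence $d_k(A)\le d_k(A+n)$. This is equivalent to $d_n(A)\le d_n(A+k)$, and the induction hypothesis applies. ∎

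## Appendix F: Proof of Theorem 4

We first bound the gain at a closing meeting from below.

**Lemma 6.** *In a smooth single-pattern market, let $B$ be saturated and let $\omega$ be a closing node with $A_\omega\subseteq B$. Then $\mathbb E\,\lambda(S_\omega)\ge\lambda(B)-L\eta$. If $\omega$ is a meeting with $n$, then*
$$g(\omega)\ge\big(\lambda(B)-\tfrac32L\eta\big)X_n+Q_n.$$

*Proof.* We prove the first claim by backward induction. At a leaf it follows from concavity. At a meeting with $n$, the expectation is a weighted average of those at the two children. The induction hypothesis covers $\omega^0$, and it covers $\omega^1$ if $n\in B$.

Suppose that $n\notin B$ and $\omega^1$ has positive weight. Then $m_n(B)\le0\le g(\omega)$. By (7) and Lemma 2(b),
$$\big(\lambda(B)-\tfrac12L\eta\big)X_n+Q_n\le0\le\big(\mathbb E\,\lambda(S_{\omega^1})+\tfrac12L\eta\big)X_n+Q_n.$$
Since $X_n>0$, the required bound holds at $\omega^1$ too.

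The second claim follows from $g(\omega)\ge\mathbb E\,m_n(S_{\omega^0})$, inequality (7), and the first claim at $\omega^0$. ∎

**Step 1: An accounting identity.** Call a node *admissible* if its path from the root takes agreement branches only where $g\ge0$. Failure branches are unrestricted. Let $\Lambda(\nu)$ be the sum of $g^+$ over the meetings where this path takes the failure branch. For $n\in A_\nu$, let $\nu_n$ be the meeting on the path where $n$ signs. Summing (1) and (4) along the path to an admissible node gives
$$U=J(\nu)-\sum_{n\in A_\nu}v_n(\nu_n)+\alpha\Lambda(\nu).\tag{10}$$

**Step 2: An extreme history.** Among the admissible closing nodes, choose $\omega$ to minimize
$$\eta\,\lambda(\bar A_\omega)+\Lambda(\omega).$$
Write $A=A_\omega$. The leaf reached by the play from the root is admissible and has $\Lambda=0$. Any two prices differ by at most $LZ$. Minimality therefore gives
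$$\Lambda(\omega)\le\kappa.\tag{11}$$

**Step 3: The payoffs along this history.** Fix $n\in A$ and apply Lemma 1(c) at $\nu_n$, obtaining $\Lambda_n$ and $\omega'$. If $\nu_n$ is itself a closing meeting, then $\omega'=\nu_n$ and $\Lambda_n=0$. The node $\omega'$ is an admissible closing node, and
$$\Lambda(\omega')=\Lambda(\nu_n)+\Lambda_n\le\Lambda(\omega)+\Lambda_n.$$
By minimality, $\lambda(\bar A_{\omega'})\ge\lambda(\bar A)-\Lambda_n/\eta$. Apply Lemma 6 with $B=\bar A_{\omega'}$, and then use $X_n\le\eta$ and (7):
$$\Lambda_n+g(\omega')\ge\big(\lambda(\bar A)-\tfrac32L\eta\big)X_n+Q_n\ge m_n(\bar A-n)-2L\eta X_n.$$
Since also $v_n(\nu_n)\ge0$, Lemma 1(c) yields
$$v_n(\nu_n)\ge(1-\alpha)\big(m_n(\bar A-n)^+-2L\eta X_n\big).\tag{12}$$

**Step 4: Combining the bounds.** Insert Lemma 3, (11) and (12) into (10) at $\nu=\omega$. This gives
$$U\le G(\bar A)+\tfrac12L\eta X(\mathcal N\setminus A)+2(1-\alpha)L\eta X(A)+\alpha\kappa.$$
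The last three terms sum to at most $\big(\max\{\tfrac12,2(1-\alpha)\}+\alpha\big)\kappa\le2\kappa$. ∎

## Appendix G: Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $S$ maximize $G$. Choose $P$ at random from two consecutive prefixes so that $\mathbb E\,X(P)=X(S)$ and $|X(P)-X(S)|\le\eta$. The greedy rule for fractional knapsack gives $\mathbb E\,Q(P)\ge Q(S)$. Smoothness then gives $\mathbb E\,\Psi(P)\ge\Psi(S)-L\eta^2/2\ge\Psi(S)-\kappa$.

For $n\in P$, inequality (7) gives
$$m_n(P-n)\le\big(\lambda(S)+\tfrac32L\eta\big)X_n+Q_n.$$
By (7) again, the right side is at most $m_n(S-n)+2L\eta X_n$ if $n\in S$. It is at most $2L\eta X_n$ if $n\notin S$, because $S$ is saturated. Thus
$$\sum_{n\in P}m_n(P-n)^+\le\sum_{n\in S}m_n(S-n)^++2\kappa,$$
and $\mathbb E\,G(P)\ge G^*-3\kappa$. ∎

*Proof of Proposition 3.* By (2), $G^*=G(\mathcal N)$. By Lemma 2(b) and submodularity, every closing meeting with $n$ has gain at least $m_n(\mathcal N-n)$. Lemma 1(c) gives the lower bound on its payoff. All payoffs together sum to at most $\Psi(\mathcal N)$, which proves the rest. ∎

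## Appendix H: Proof of Theorem 5

Let $f_1(z)=f_2(z)=f(z)=z-c(z)$, where $c=0$ on $[0,2]$ and $c'(z)=\min\{5(z-2),1\}$ for $z\ge2$. Thus $L=5$ and $c(2.2)=0.1$. There are five groups of VOs.

| Group | Number | Traffic vector | $Q_n$ |
|---|---|---|---|
| Day | $r$ | $(1/r,0)$ | $0$ |
| Night | $r$ | $(0,1/r)$ | $0$ |
| All-day | $r$ | $(1/r,1/r)$ | $-1/r$ |
| Day spare | $r/5+2$ | $(1/r,0)$ | $-1/r$ |
| Night spare | $r/5+2$ | $(0,1/r)$ | $-1/r$ |

Here $\eta=1/r$ and $Z\le5$, so $\kappa\le25/r$. Let $\mathcal R$ be the union of the first three groups. Then
$$\Psi(S)=\frac{|S\cap\mathcal R|}r-c\big(X^1(S)\big)-c\big(X^2(S)\big).\tag{13}$$

**Part A: The benchmark.** Let $S$ maximize $G$ and put $z=X^1(S)$. If $z\ge2.2$, then $c(z)\ge0.1$. Otherwise put $y=f'(z)>0$. Since $S$ is saturated, it contains all the day VOs, and their shares in $G(S)$ sum to at least $y/2$. Moreover,
$$c(z)+y/2=(1-y)^2/10+y/2\ge0.1.$$
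The same argument applies to the second period and the night VOs. Hence $G^*\le3-0.2$.

**Part B: Combining two agendas.** Put $V=2.9-1/r$. Call a set $A$ *good* if, for every $\varepsilon>0$, some agenda starting from $A$ has $J\ge V-\varepsilon$ and final welfare at most $V$. In such an agenda, the VOs outside $A$ receive at most $\varepsilon$ in total.

Suppose that $A$ contains no all-day VO, and that $A+n$ and $A+k$ are good for distinct $n,k\notin A$. We claim that $A$ is good.

Fix $\varepsilon<0.1$ and corresponding agendas from $A+n$ and $A+k$. We build an agenda from $A$ backwards. An agreement at any of the meetings added below is followed by the corresponding fixed agenda.

Start with a closing round from $A$. By Lemma 2 and (13), it has $J\le2.5$ and $v_n\le1/(2r)$. Put a meeting with $n$ in front of it. The gain is positive, so $n$ signs, and $k$ receives at most $\varepsilon$.

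If now $J<V-3\varepsilon$, put a meeting with $k$ in front. Its gain is at least $V-2\varepsilon-J>\varepsilon$. Thus $k$ signs, $n$ receives at most $\varepsilon$, and $J$ rises by at least $\varepsilon/2$. Continue, alternating between $n$ and $k$. After finitely many steps, $J\ge V-3\varepsilon$ and the final welfare is at most $V$. This proves the claim.

**Part C: The empty set is good.** Let $A$ consist of all the night VOs, any day VOs, and exactly $r/5+1$ day spares. The set $A\cup\mathcal R$ has traffic $(2.2+1/r,\,2)$ and welfare $V$. Each day or all-day VO has marginal contribution zero to it, so $G^*(A)\ge V$.

By submodularity, no set between $A$ and $A\cup\mathcal R$ has welfare above $V$. Adding spares never raises welfare, so no superset of $A$ does either. Inequality (9) now shows that $A$ is good.

If $A$ has fewer day spares, at least two remain unsigned. Part B and downward induction show that these sets are good too, including those with no spare. By symmetry, every set of day and night VOs that contains one of these two groups entirely is good.

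Any other set of day and night VOs misses a member of each group. Part B and another downward induction show that it is good. In particular, $\emptyset$ is good. ∎

## Appendix I: Preliminary Lemmas III

Fix a stationary equilibrium. Let $u(A)\ge0$ and $v_n(A)\ge0$ be the continuation payoffs of the MNO and VO $n\notin A$. The gain from meeting $n$ is
$$g_n=m_n(A)+\delta u(A+n)-\delta u(A)-\delta v_n(A).$$
If $g_n>0$, such a meeting ends in agreement and the proposer takes the gain. If $g_n<0$, it fails. If $g_n=0$, both parties get their disagreement payoffs in either event. The MNO chooses optimally, so
$$(1-\delta)u(A)=\alpha\max_n g_n^+.$$

Let $\sigma_n$ be the probability that $n$ signs in the current period. Then $\sigma_n>0$ implies $g_n=\max_kg_k^+$, and $u(A)>0$ implies $\sum_n\sigma_n=1$. With $\beta=(1-\alpha)/\alpha$, the payoff equation of VO $n$ rearranges to
$$v_n(A)=\frac{(1-\delta)\,\sigma_n\beta u(A)+\delta\sum_{k\ne n}\sigma_kv_n(A+k)}{1-\delta+\delta\sum_{k\ne n}\sigma_k}.\tag{14}$$
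Thus $v_n(A)$ is a weighted average of $\sigma_n\beta u(A)$, which we call the *first term*, and the values $v_n(A+k)$.

Take a sequence of equilibria with $\delta\to1$. Pass to a subsequence on which all payoffs, probabilities and weights converge, and each set $K(A)=\{n:\sigma_n>0\}$ is constant. From now on $u$ and $v$ denote the limits, and $W=\Psi+u$. A set is *reachable* from $A$ if it is obtained by zero or more steps $B\mapsto B+k$ with $k\in K(B)$.

We record three facts. First, since $\max_ng_n^+\to0$,
$$W(A+n)-W(A)\le v_n(A),\quad\text{with equality if }n\in K(A).\tag{15}$$
Second, if $K(A)=\emptyset$, then all continuation payoffs at $A$ are zero and all gains are nonpositive, so $A$ is saturated. Third, if $u(A)>0$ and the first term in (14) has positive limiting weight, then $\sigma_n\to1$.

**Lemma 7.** *Let $n\notin A$.*

*(a) If $v_n(A)>0$, then $v_n(A)\le(1-\alpha)m_n(B)$ for some $B\supseteq A$ such that $n\notin B$, the set $B+n$ is saturated, and $m_n(B)>m_k(B)$ for all $k\notin B+n$. In particular, $v_n(A)\le\rho_n(A)$ always holds.*

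*(b) We have $v_n(A)\ge(1-\alpha)m_n(B)^+$ for some $B$ reachable from $A$ with $n\notin B$.*

*Proof.* We prove each part by downward induction on $|A|$.

(a) If $v_n(A)\le v_n(A+k)$ for some $k\notin A+n$, apply the induction hypothesis. Otherwise, the first term in (14) has positive limiting weight and is at least $v_n(A)$. Hence $\beta u(A)\ge v_n(A)>0$ and $\sigma_n\to1$. Equation (14) for the other VOs then gives $v_k(A)=v_k(A+n)$.

If there were a VO $k\in K(A+n)$, then (15) would give
$$\begin{aligned}v_n(A)&=W(A+n)-W(A)\\&\le\big[W(A+n+k)-v_k(A+n)\big]-\big[W(A+k)-v_k(A)\big]\le v_n(A+k),\end{aligned}$$
which we have excluded. So $K(A+n)=\emptyset$. It follows that $A+n$ is saturated, that $v_n(A)=m_n(A)-u(A)$, and that $v_k(A)=0$ for $k\ne n$.

Now $v_n(A)\le\beta u(A)$ yields $v_n(A)\le(1-\alpha)m_n(A)$. Also, (15) gives $m_k(A)\le u(A)<m_n(A)$. Thus $B=A$ works.

(b) If $m_n(A)\le0$, take $B=A$. Otherwise, (15), part (a) and submodularity give
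$$u(A)\ge m_n(A)-v_n(A)\ge\alpha m_n(A)>0.$$
Some term with positive limiting weight in (14) is at most $v_n(A)$. If it is $v_n(A+k)$, then $k\in K(A)$ and the induction hypothesis applies. If it is the first term, then $\sigma_n\to1$, and $v_n(A)\ge\beta u(A)\ge(1-\alpha)m_n(A)$. ∎

## Appendix J: Proofs of Theorems 6 and 7

The patient-limit payoff is $W(\emptyset)$. Suppose that $S$ is reachable from $\emptyset$ and $K(S)=\emptyset$. Along a path to $S$, let $A_n$ be the signed set just before $n$ is added. By (15),
$$W(\emptyset)=\Psi(S)-\sum_{n\in S}v_n(A_n).\tag{16}$$

*Proof of Theorem 6.* The lower bound follows from (15), Lemma 7(a) and Lemma 5.

For the upper bound, choose a set $S$ reachable from $\emptyset$ with the largest traffic. Then $K(S)=\emptyset$, and every reachable $B$ has $\lambda(B)\ge\lambda(S)$. By (7), each $n\in S\setminus B$ satisfies
$$m_n(B)\ge m_n(S-n)-L\eta X_n.$$
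Lemma 7(b) and (16) give $W(\emptyset)\le G(S)+(1-\alpha)\kappa$. ∎

*Proof of Theorem 7.* With equal traffic, $m_n(B)=\mu_{|B|+1}+Q_n$ for a nonincreasing sequence $\mu_1,\dots,\mu_N$.

**Part A: Lower bound.** Fix a saturated set $S$, put $\ell=\ell(S)$, and add the members of $S$ in decreasing order of index. Suppose that $n$ is added to $A$ and $v_n(A)>0$. The set $B$ in Lemma 7(a) contains $A$. It also contains every $k<n$, since otherwise $m_k(B)\ge m_n(B)$. Hence $B\supseteq S-n$.

If $n>\ell$, then $B$ contains $\ell$ as well. In that case $|B|\ge|S|$ and $m_n(B)\le m_\ell(S)\le0$, contradicting $v_n(A)>0$. Thus $v_n(A)=0$ for $n>\ell$, and $v_n(A)\le(1-\alpha)m_n(S-n)^+$ for $n<\ell$. Summing (15) and using $W(S)\ge\Psi(S)$ shows that $W(\emptyset)$ is at least the objective of (3) at $S$.

**Part B: Upper bound.** Among the sets of largest size reachable from $\emptyset$, choose $S$ with the smallest $\ell(S)$. Then $K(S)=\emptyset$, so $S$ is saturated.

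Let $n<\ell(S)$. By the choice of $S$, every reachable $B$ that omits $n$ has $|B|\le|S|-1$, and hence $m_n(B)\ge m_n(S-n)$. Lemma 7(b) gives $v_n(A_n)\ge(1-\alpha)m_n(S-n)^+$. The other VO payoffs are nonnegative, so (16) shows that $W(\emptyset)$ is at most (3). ∎
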